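# Stable Undecidability in Manipulation Planning for Five-Axis Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an arm that moves two rigid objects, one at a time, using prescribed continuous families of grasps and placements. We prove that this planning problem is undecidable for every five-axis arm in space, and for every two-joint planar arm that is not a pure translator. The joint range is assumed to make the forward kinematics injective and nonsingular. The undecidability is stable. From a counter machine we compute an instance and a tolerance δ, with 1/δ polynomial in the size of the machine. All instances within δ are solvable if the machine halts, and none is solvable otherwise. The errors may affect the shapes and, in the C¹ norm, the kinematics, the grasps and the placements. They are arbitrary, but do not change during execution. For a nonsingular arm with one more joint, planning up to such a tolerance is decidable for any number of objects.

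## I. Introduction

Collision-free motion among fixed semi-algebraic obstacles can be planned exactly [1]. When the robot may also pick up objects and put them down, a solution can contain any number of regrasps, and decidability becomes a separate question.

Positive answers were first obtained for discrete grasps and placements [2], [3], and then for one object with continuous grasps [4]. The formulation in which continuous families of grasps and placements are part of the input is developed in [5]. Vendittelli, Laumond and Mishra [6] propose a decision procedure for several objects and argue that it extends to any kinematic architecture; see also [7]. They require stratified controllability [8]. They leave open the case in which it fails, and they ask about the convergence rate of probabilistic planners.

Vega-Brown and Roy [9] show that task and motion planning with arbitrary semi-algebraic constraints is undecidable. Reif and Sun [10] obtain undecidability for frictional linkages. Both results concern exactly specified systems. Henzinger and Raskin [11] show that undecidability for hybrid automata survives perturbation of the trajectories, while the constants of the automaton remain exact. In the other direction, reachability is decidable for bounded systems whose answer is insensitive to noise injected at every step [12], [13]; see [14] for its complexity. Moore [15] conjectured that finite-dimensional universal systems are never stable or generic. One might therefore hope that a planner can settle every instance whose answer is insensitive to manufacturing and calibration errors.

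This paper shows that no such planner exists when the arm has one joint fewer than an object has degrees of freedom. We assume injective, nonsingular kinematics and exclude the planar translator. The hard instances have two objects, no fixed obstacles, reversible motions, and transversal grasp and placement constraints. Each lies at the center of a ball of instances, of computable radius, that all simulate the same machine. It follows that neither the number of regrasps nor the convergence time of a probabilistic planner has a computable bound in terms of the instance and the tolerance.

An arm that lacks a joint conserves one coordinate of the object during a transfer, and different grasps conserve different coordinates. A counter can then be stored as the number of steps that an object has made around a cycle of placements. To decrement it, the robot goes back through the *same* placements, so all errors cancel exactly. The two counters do not disturb each other, because an object that has been put down stays at rest. Perturbing the physical data preserves both properties. General perturbations of a dynamical system do not, so we make no claim about Moore's conjecture in that setting.

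We use Minsky's counter machines [16], Post's observation that a deterministic computation can be read as an undirected graph [17], and Klein's ping-pong argument. Motion between arcs along alternating directions also appears in the pseudo-billiards of [18].

Section II defines the problem. Section III describes the quantities conserved by transfers. Section IV builds the instances and proves the main theorem. Section V derives consequences and treats arms with enough joints, and Section VI concludes.

## II. Problem formulation

### A. Configuration space

Let $G$ be either $SE(3)$, or $SE(2)$ acting on the horizontal planes of $\mathbb R^3$. Put $d=\dim G$. Poses are written as $4\times4$ matrices. A *body* is a compact semi-algebraic subset of $\mathbb R^3$. All input data have rational coefficients.

The robot consists of finitely many bodies, its links. Their poses are rational functions, without poles, of the joint vector $q\in Q=[-1,1]^k$. Revolute and prismatic joints take this form after the half-angle substitution. The hand has pose $F(q)\in G$. We make the following assumption throughout.

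*Standing assumption:* $F$ is injective and its differential has rank $k$ everywhere on $Q$.

This holds for any sufficiently small joint range around a configuration of rank $k$.

The scene contains objects $O_1,\dots,O_n$ and possibly fixed obstacles. A configuration is a tuple $(q,a_1,\dots,a_n)\in Q\times G^n$. It is *free* if the robot, the bodies $a_iO_i$ and the union of the obstacles are pairwise disjoint.

### B. Manipulation paths

A *patch* is a rational map, without poles, from a cube $[-1,1]^c$ to $G$. Each object has finitely many *placement patches*, whose points are the poses where it may rest. It also has finitely many *grasp patches*, whose points are the poses relative to the hand in which it may be held. A part clamped anywhere along a rail gives a patch with $c=1$. Fingers and supports enter the model only through these patches and are not counted as bodies.

There are two kinds of elementary free paths:

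- *transit paths*, along which all objects rest at placements;
- *transfer paths*, along which one object has pose $F(q)g$ for a fixed grasp $g$, while the others rest at placements.

A *manipulation path* is a finite concatenation of such paths.

### C. The manipulation planning problem

*Manipulation Planning Problem.* The robot starts at $q=0$, and each object starts at the center of a specified placement patch. Decide whether some manipulation path ends with all objects at placements and with $O_1$ on one of a given list of goal patches.

For a body $X$, let $X^{+\delta}$ be the set of points within distance $\delta$ of $X$. Let $X^{-\delta}$ be the set of centers of closed $\delta$-balls contained in $X$. A *δ-perturbation* of an instance is obtained by replacing, independently:

- each body $X$ by a compact set between $X^{-\delta}$ and $X^{+\delta}$;
- each link pose, including $F$, and each patch by a $C^1$ map into $G$ within distance $\delta$ in the $C^1$ norm.

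The start poses and the goal move with their patches. Perturbed maps carry a tilde.

*Planning with Tolerance.* Given an instance and a rational $\delta>0$, answer *yes* if every δ-perturbation is solvable and *no* if none is. In all other cases nothing is required, not even termination.

An algorithm for the first problem would solve the second.

## III. Loss of controllability of the manipulation system

In this section and the next, all constants, including those in $O(\cdot)$, depend only on the robot.

### A. Twist spaces

Let $\mathfrak g$ be the space of twists, that is, the Lie algebra of $G$. The twists available to the hand at $q$ form the $k$-dimensional space
$$D(q)=\operatorname{span}(X_1,\dots,X_k),\qquad X_l=(\partial_lF)F^{-1}.$$
The construction needs the following condition.

**(H)** $k<d$, and $D(q_1)+D(q_2)=\mathfrak g$ for some $q_1,q_2\in Q$.

**Lemma 1.** *If $k=d-1$, then (H) holds unless $G=SE(2)$ and the hand only translates.*

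*Proof.* If (H) fails, $D(q)$ is a constant hyperplane $D$. The identity $\partial_lX_m-\partial_mX_l=[X_l,X_m]$ shows that $D$ is a subalgebra.

For $SE(3)$, the rotational parts of $D$ form a subalgebra of $\mathfrak{so}(3)$ of dimension at least two, hence all of $\mathfrak{so}(3)$. The translations in $D$ then form a plane invariant under $\mathfrak{so}(3)$, which is impossible.

For $SE(2)$, suppose $D$ contains a twist with nonzero rotation. Then the translations in $D$ form a line invariant under a quarter turn, which is also impossible. So $D$ consists of translations. ∎

Assume (H) from now on and put $c=d-k$. Note that $k\ge2$. The main case is $c=1$.

Fix a closed ball $B$ disjoint from the robot at $q=0$, for example between the fingers. The objects will lie in $B$. Fix a cube $Q_0\subset Q$, centered at $0$, on which the robot stays at positive distance from $B$. The rank condition in (H) is the nonvanishing of a rational function of $(q_1,q_2)$. We may therefore take $q_1,q_2$ rational and interior to $Q_0$.

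Write $D_j=D(q_j)$. Choose rational complements $V_1$ of $D_1\cap D_2$ in $D_2$, and $V_2$ of $D_1\cap D_2$ in $D_1$. Then
$$\mathfrak g=V_1\oplus V_2\oplus(D_1\cap D_2).$$
We write twists accordingly as $\xi=(x_1,x_2,x_3)$, so that $D_j=\{x_j=0\}$. We fix rational bases, identify $V_1$ and $V_2$ with $\mathbb R^c$, and use the maximum norm in these coordinates.

### B. The leaves of transfer paths

The Cayley map $\kappa(\xi)=(I-\xi/2)^{-1}(I+\xi/2)$ is a rational chart of $G$ at the identity, with $\kappa(\xi)=I+\xi+O(|\xi|^2)$. Each object receives the same two grasp patches,
$$\gamma_j(s)=F(q_j)^{-1}\kappa(rs),\qquad s\in[-1,1]^c\subset V_j,\quad j=1,2,$$
where $r>0$ is a small rational constant.

**Lemma 2.** *For suitable $r$ and all sufficiently small $\delta$ and $|\xi|$, the following holds in every δ-perturbation. The equation*
$$\tilde F(q)\tilde\gamma_j(s)=\kappa(\xi)\tag{1}$$
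*has exactly one solution $(\hat q_j(\xi),s_j(\xi))$ in $Q\times[-1,1]^c$. This solution is $C^1$ in $\xi$, it has $\hat q_j(\xi)\in Q_0$, and*
$$|rs_j(\xi)-x_j|=O(|\xi|^2+\delta),\qquad \|d(rs_j-x_j)_\xi\|=O(|\xi|+\delta).$$

*Proof.* For $y\in V_j$ put $\Phi(q,y)=\kappa^{-1}\big(F(q)F(q_j)^{-1}\kappa(y)\big)$. At $(q_j,0)$ its differential maps $\mathbb R^k$ onto $D_j$ and is the identity on $V_j$. It is therefore invertible, and the $y$-component of its inverse is $x_j$.

Take a small cube $U\subset Q_0$ centered at $q_j$, and a small $r$. By the inverse function theorem, every map sufficiently $C^1$-close to $\Phi$ on $U\times[-r,r]^c$ is injective there and covers a fixed neighborhood of $0$. The perturbed map is $O(\delta)$-close to $\Phi$ in $C^1$. Since $\Phi$ is $C^2$, their inverses are also $O(\delta)$-close in $C^1$. This gives existence, the estimates, and uniqueness for $q\in U$.

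Any solution of (1) has $F(q)=F(q_j)+O(r+|\xi|+\delta)$. Since $F$ is injective and $Q$ is compact, this forces $q\in U$ when $r$, $|\xi|$ and $\delta$ are small enough. ∎

A transfer keeps its grasp fixed. Hence *a transfer between two poses near the identity preserves $s_1$ or $s_2$ exactly*, wherever the robot goes in between. The proof also shows that the object pose is a local coordinate on each grasp stratum. The grasp and placement constraints used below are therefore transversal.

### C. Freedom inside a leaf

The objects will interact near one point $z$. Write $\xi z$ for the velocity of $z$ under the twist $\xi$. Let $\mathbf e$ be the first basis vector of $\mathbb R^c$, and let $W_0$ be the plane spanned by $(\mathbf e,0,0)$ and $(0,\mathbf e,0)$.

**Lemma 3.** *There are a rational point $z$ interior to $B$ and a rational unit vector $\mathbf n$ with the following property. The map $L$ that sends $\xi$ to the orthogonal projection of $\xi z$ on $\mathbf n^\perp$ is injective on $W_0$, and maps each of $D_1,D_2$ onto $\mathbf n^\perp$.*

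*Proof.* Two independent twists have independent velocities at some point. Otherwise their velocity fields satisfy $v'=fv$ on an open set where $v\neq0$. Both Jacobians are skew-symmetric, so $v\,\nabla f^{T}$ is skew-symmetric. It has rank at most one and must vanish. Then $f$ is locally constant and the twists are proportional, a contradiction.

So, for any plane of twists, $\xi\mapsto\xi z$ is injective on that plane for all $z$ outside a proper algebraic set. Choose $z$ that works for $W_0$, for a plane in $D_1$ and for a plane in $D_2$. Then choose $\mathbf n$ outside the three image planes. ∎

Fix an integer $R$ such that $|L(\xi)|\le R$ whenever $|\xi|\le2$. Fix an integer $K\ge4$ such that the lattice
$$\Lambda=\{L(Kl\mathbf e,Kl'\mathbf e,0):l,l'\in\mathbb Z\}$$
has minimum distance at least $4R+12$. Distances in $\mathbf n^\perp$ are Euclidean.

## IV. Building the manipulation graph

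We first describe an infinite graph that simulates a machine. We then realize its moves by placement patches and its forbidden vertices by collisions.

### A. The graph of a counter machine

We use deterministic two-counter machines of the following form. Each state has an *active* counter. A step adds $\pm1$ to it and enters a state in which the other counter is active. The sign and the new state depend only on the current state and on which counters are zero. A zero counter is never decremented. The halting state has no step.

Any Minsky machine can be put in this form with linear growth in size. Store $2m$ in place of $m$. Replace each instruction by four steps, two on each counter, with signs $++$, $--$ or $+-$. In configurations that the simulation never visits, replace a decrement of zero by an increment. The initial state $p_0$ and the halting state are distinct, and counter 1 is active in both. We also add a state $p_-$ with steps $(p_-,m,1)\to(p_0,m,0)$.

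Consider the directed graph
$$0\to1\to2\to3\to4\to1,$$
whose five edges we call *rungs*. Let $\ell_m$ be its path of length $m$ from $0$, and let $\theta(m)$ be the endpoint of $\ell_m$. Thus $\theta(m)=0$ only for $m=0$.

The *type* of a machine configuration $(p,m_1,m_2)$ is $(p,\theta(m_1),\theta(m_2))$. The type $\tau$ of a step is the pair $(\operatorname{src}\tau,\operatorname{tgt}\tau)$ of the types of its two ends. All step types occur with source counters at most 5, so they can be listed. If a step moves its active counter between $m$ and $m+1$, in either direction, its *rung* is $\theta(m)\to\theta(m+1)$. The rung depends only on $\tau$.

For $i=1,2$, build a directed graph $\Gamma_i$ by starting from the five rungs. For each step type $\tau$ in which counter $i$ is *not* active, attach a new directed path of two edges at the vertex given by the type of counter $i$ in $\tau$. Its first edge is the *entry* of $\tau$ and its second is the *seat* of $\tau$. One object will remember a step while the other performs it.

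A *position* of object $i$ is a nonempty directed path from $0$ in $\Gamma_i$. Its *label* is its last edge. There are three kinds:

- $\ell_{m+1}$, which is said to *touch the levels* $m$ and $m+1$;
- $\operatorname{entry}(m,\tau)$, which is $\ell_m$ followed by the entry of $\tau$, and touches level $m$;
- $\operatorname{seat}(m,\tau)$, its extension by the seat of $\tau$, which also touches level $m$.

Two distinct positions are *adjacent* if one extends the other by one edge, or if both extend the same path by one edge. Adjacent positions touch a common level. A seat is adjacent only to its own entry.

A pair of labels, one for each object, is *allowed* in two cases:

(a) one is the seat of some $\tau$ and the other is the rung of $\tau$;

(b) they are entries or seats of types $\tau,\tau'$, in either order, with $\operatorname{tgt}\tau=\operatorname{src}\tau'$.

All other pairs are *forbidden*. A pair of positions is allowed if its labels are. A *move* joins two allowed pairs by replacing one position with an adjacent one.

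Let $P_m$ be the allowed pair $(\operatorname{entry}(m,\tau_-),\operatorname{entry}(0,\tau_0))$. Here $\tau_-$ is the type of the added step into $(p_0,m,0)$, and $\tau_0$ is the type of the step out of it. The *goal labels* are the seats of step types that enter the halting state. They belong to $\Gamma_1$.

**Lemma 4.** *A pair with a goal label is reachable from $P_m$ by moves if and only if the machine halts from $(p_0,m,0)$. If $t$ moves suffice, the machine halts within $t+2$ steps.*

*Proof.* Suppose both objects are at the entries of two consecutive steps of the run, of types $\tau',\tau$. Move the object that stores $\tau$ to its seat. Move the other object to the rung of $\tau$, and then to the entry of the next step at its new level. Return the first object to its entry. All these pairs are allowed, and the simulation has advanced by one step. If $\tau$ enters the halting state, the first of these moves already reaches the goal.

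For the converse, we let each allowed pair *represent* one or two machine configurations.

In case (a), the positions are $\ell_{l+1}$ and $\operatorname{seat}(l',\tau)$. Since the transition rule depends only on types, there is a step of type $\tau$ whose active counter moves between $l$ and $l+1$ and whose other counter equals $l'$. The pair represents both ends of this step.

In case (b), the pair represents the configuration of type $\operatorname{tgt}\tau=\operatorname{src}\tau'$ whose counters are the two levels. The order of $\tau,\tau'$ is unambiguous, because $\tau$ changes the type of a counter that $\tau'$ leaves unchanged.

We claim that two pairs joined by a move represent a common configuration. The stationary object cannot have a rung as its label, since the other would then move from a seat to a seat. So it is at $\operatorname{entry}(l',\tau)$ or $\operatorname{seat}(l',\tau)$. The two positions of the moving object touch a common level $l$. Each pair then represents a configuration in which these counters are $l$ and $l'$, and whose type is $\operatorname{src}\tau$ or $\operatorname{tgt}\tau$. These two types differ in the counter of the moving object, so $\theta(l)$ selects the same one for both pairs. This proves the claim.

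A goal pair represents a configuration at most one step from halting. So $t$ moves give an undirected path of at most $t+2$ machine steps from $(p_0,m,0)$ to a halting configuration. By determinism, one end of a step eventually halts if and only if the other does, and their halting times differ by one. ∎

### B. The placements

Each $\Gamma_i$ is bipartite. Give every vertex $v$ a class $j(v)\in\{1,2\}$, with $j(0)=1$, so that each edge joins different classes. Let $N$ be the larger of the two numbers of vertices. Number the vertices of $\Gamma_1$ by distinct integers $\nu(v)\in\{1,\dots,N\}$, and those of $\Gamma_2$ by distinct integers $\nu(v)\in\{N,2N,\dots,N^2\}$. Put
$$b_v=K\nu(v)\mathbf e,\qquad \sigma=\eta N^{-4},\qquad \delta=\eta\sigma,$$
where the small rational constant $\eta>0$ is chosen last. We call $\xi$ the *scaled coordinates* of the pose $\kappa(\sigma\xi)$.

For each edge $\alpha=(u\to v)$ of $\Gamma_i$, object $i$ receives one placement patch. In scaled coordinates it is
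$$x_{j(u)}=b_u+t,\qquad x_{j(v)}=b_v+o_\alpha+t/8,\qquad x_3=0,\qquad t\in[-1,1]^c.$$
Here $o_\alpha=\mathbf e/2$ for the rung $4\to1$, and $o_\alpha=0$ for every other edge. The start patches are those of the labels of $P_0$. The goal patches are those of the goal labels.

Now fix any δ-perturbation. For a pose with scaled coordinates $\xi=O(N^2)$, define
$$y_j=r\,s_j(\sigma\xi)/\sigma .$$
These are the conserved quantities of Lemma 2, rescaled. That lemma gives
$$y_j=x_j+O(\eta)\quad\text{in the }C^1\text{ norm}.\tag{2}$$
In scaled coordinates each patch has moved by $O(\delta/\sigma)=O(\eta)$ in $C^1$. Along the perturbed patch of $\alpha=(u\to v)$ we therefore have
$$y_{j(u)}=b_u+t+E(t),\qquad y_{j(v)}=b_v+o_\alpha+t/8+E'(t).\tag{3}$$
For small $\eta$, both $E$ and $E'$ have norm and Lipschitz constant at most $1/100$. In particular, distinct patches of one object are disjoint.

**Lemma 5.** *To each position $w$ of an object one can assign a placement $a(w)$, on the patch of its label, with the following properties.*

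1. *The position of the object in $P_0$ is assigned its start pose.*
2. *A placement of the object shares the value of $y_1$ or of $y_2$ with $a(w)$ if and only if it is $a(w')$ for some $w'$ equal or adjacent to $w$.*

*Proof.* Call $C_v=b_v+[-3/4,3/4]^c$ the *core* of the vertex $v$. We use four consequences of (3).

- Both maps in (3) are injective, because $1/100<1/8$.
- The first covers $C_u$. Indeed, for $|y|\le3/4$ the map $t\mapsto y-E(t)$ is a contraction of the cube into itself.
- The second has its image in $b_v+o_\alpha+[-1/5,1/5]^c\subset C_v$. Only vertex 1 has two incoming edges, and their images are disjoint.
- If an edge is not incident to $v$, then $y_{j(v)}$ avoids $C_v$ on its patch, because $K\ge4$.

We define a value $Y(w)$ in the core of the endpoint of every path $w$ from $0$. For the empty path, take the value of $y_1$ at the start pose. It lies in $C_0$, since the start pose is the center of a patch whose edge leaves $0$. If $w$ ends at $u$ and $\alpha=(u\to v)$, let $a(w\alpha)$ be the unique point of the patch of $\alpha$ with $y_{j(u)}=Y(w)$. Put $Y(w\alpha)=y_{j(v)}(a(w\alpha))$. Property 1 follows.

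Let $w$ end at $v$, and consider all placements with $y_{j(v)}=Y(w)$. Each edge $\alpha$ leaving $v$ contributes exactly $a(w\alpha)$. If $w$ is nonempty, the edges entering $v$ contribute exactly $a(w)$, by injectivity and disjointness of their images. If $w$ is empty, no edge enters $v$. Other edges contribute nothing.

The two values $y_1,y_2$ at $a(w)$ are $Y(w)$ and $Y(w^-)$, where $w^-$ is $w$ without its last edge. Applying the preceding paragraph to $w$ and to $w^-$ gives property 2. ∎

The poses $a(w)$ depend on the perturbation, but their incidences do not, however long $w$ is. Only countably many placements can be reached, so the system is not stratified controllable.

### C. The objects

For an edge $\alpha=(u\to v)$, let $\omega_\alpha$ be the twist with $x_{j(u)}=b_u$, $x_{j(v)}=b_v$ and $x_3=0$. For $\alpha$ in $\Gamma_1$ and $\beta$ in $\Gamma_2$, put
$$\lambda_{\alpha\beta}=L(\omega_\beta-\omega_\alpha)\in\Lambda .$$
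These points are pairwise distinct. Indeed, $L$ is injective on $W_0$. The difference between a vertex number of $\Gamma_2$ and one of $\Gamma_1$ determines both numbers, by reduction modulo $N$. Finally, an edge is determined by its two endpoints.

If the objects have scaled coordinates $\xi_1,\xi_2$, call $L(\xi_2-\xi_1)$ their *offset*. When they rest on the patches of $\alpha$ and $\beta$, the offset is within $2R$ of $\lambda_{\alpha\beta}$.

Measure height from $z$ along $\mathbf n$. Fix two small plates in the interior of $B$, perpendicular to $\mathbf n$ and centered on the line $z+\mathbb R\mathbf n$, one below $z$ and one above. At the identity pose the objects are as follows.

- $O_2$ is the upper plate with a cylindrical stylus of radius $\sigma$. The stylus runs along that line down to height $-\sigma$.
- $O_1$ is the lower plate with one cylindrical peg for each *forbidden* pair $(\alpha,\beta)$. The peg has radius $(2R+1)\sigma$ and axis $z+\sigma\lambda_{\alpha\beta}+\mathbb R\mathbf n$. It rises to height $A\sigma N^2$, where $A$ is a large constant.

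For small $\eta$ the pegs stand on the plate, so both objects are connected. They remain in $B$ whenever their scaled coordinates are $O(N^2)$.

**Lemma 6.** *In every δ-perturbation:*

1. *objects resting on a forbidden pair of patches collide;*
2. *objects with scaled coordinates $O(N^2)$ are disjoint if their offset is at distance at least $2R+4$ from every forbidden $\lambda_{\alpha\beta}$.*

*Proof.* Work in the frame of $O_1$, where $O_2$ has pose $T=\kappa(\sigma\xi_1)^{-1}\kappa(\sigma\xi_2)$. This pose moves points of $B$ by $O(\sigma N^2)$. Since $\sigma^2N^4=\eta\sigma$, points $p$ within $O(\sigma N^2)$ of $z$ satisfy
$$Tp=p+\sigma(\xi_2-\xi_1)z+O(\eta\sigma).\tag{4}$$

For the first claim, $z$ belongs to $O_2^{-\delta}$. By (4), $Tz$ is within $(2R+\frac12)\sigma$ of the axis of a peg. If $A$ is large enough, it is also at least $\sigma$ below the top of that peg. Hence $Tz\in O_1^{-\delta}$.

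For the second claim, suppose $p\in O_2^{+\delta}$ and $Tp\in O_1^{+\delta}$. The height of $p$ is at least $-2\sigma$, and that of $Tp$ is at most $A\sigma N^2+\delta$. So both heights are $O(\sigma N^2)$ in absolute value. Thus $p$ is within $\delta$ of the stylus, $Tp$ is within $\delta$ of a peg, and (4) applies. The projection of $Tp-z$ on $\mathbf n^\perp$ is then within $2\sigma$ of $\sigma L(\xi_2-\xi_1)$. It follows that $Tp$ is at least $(2R+2)\sigma$ from every peg axis, a contradiction. ∎

We can now state the main result.

**Theorem 1.** *Fix a robot satisfying the standing assumption and (H). This includes every five-axis arm in $SE(3)$, and every two-joint arm in $SE(2)$ that is not a pure translator, under the standing assumption. From a two-counter machine $M$ one can compute an instance and a rational $\delta>0$, with $1/\delta=O(|M|^4)$, such that:*

- *if $M$ halts from empty counters, every δ-perturbation is solvable;*
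- *otherwise no δ-perturbation is solvable.*

*The instance has two connected objects, no fixed obstacles and two grasp patches per object. All its patches have dimension $d-k$. Consequently, no algorithm solves Planning with Tolerance for this robot.*

*Proof.* Use the instance above, for which $N=O(|M|)$, and fix a δ-perturbation. We show that manipulation paths realize exactly the moves of Section IV-A.

Consider a solution, and merge consecutive transfers of the same object. Each transfer then joins two placements. By Lemma 2 it preserves $y_1$ or $y_2$. By Lemma 5 and induction, it takes its object from some $a(w)$ to some $a(w')$, with $w'$ equal or adjacent to $w$. The other object stays fixed. By Lemma 6(1), the pairs before and after the transfer are allowed. So every transfer that changes a placement performs a move.

Conversely, consider a move. Let $\xi,\xi'$ be the scaled coordinates of the two placements of the moving object. By Lemma 5 they have a common value $Y$ of some $y_j$. We construct a free transfer between them.

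Draw a circle of radius $2R+5$ around each forbidden $\lambda_{\alpha\beta}$. By the choice of $K$, these circles bound disjoint discs, and the initial and final offsets lie outside the discs. Join the two offsets by a segment, and replace each chord of a disc by an arc of its circle.

Since $L$ maps $D_j$ onto $\mathbf n^\perp$, this path of offsets is produced by giving the moving object scaled coordinates
$$\zeta(t)=(1-t)\xi+t\xi'+\zeta_0(t),\qquad 0\le t\le1.$$
Here $\zeta_0(t)\in D_j$ is continuous, is $O(1)$, and vanishes at both ends. Since $x_j(\zeta_0(t))=0$, estimate (2) shows that $y_j=Y+O(\eta)$ along $\zeta$.

Let the robot follow $\hat q_j(\sigma\zeta(t))$ while holding the object with the fixed grasp $\tilde\gamma_j(s_j(\sigma\xi))$. This grasp parameter differs from $s_j(\sigma\zeta(t))$ by $O(\eta\sigma)$, and equals it at both ends. The object therefore has scaled coordinates $\zeta(t)+O(\eta)$, and it travels exactly from $\xi$ to $\xi'$. By Lemma 6(2) it avoids the other object.

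The joint vector stays in $Q_0$ and the objects stay in $B$, so the links meet no object. For the same reason, straight segments in $Q_0$ provide all the transit paths.

Lemma 4 now gives the two alternatives. The last assertion follows because halting is undecidable for two-counter machines [16]. ∎

### D. Example: two revolute joints

For a planar arm with a shoulder and an elbow, $D(q)$ is spanned by the rotations about the two joints. It contains the translations perpendicular to the upper arm. Take $q_1,q_2$ with nonparallel upper arms. Then $V_1$ and $V_2$ can be chosen to consist of translations, and on translations $\kappa(\xi)=I+\xi$.

Every patch is now a straight slide. Each object can be held along two straight handles and put down on finitely many straight rails. In the nominal instance it has the same orientation on all of them. Five rails store its counter and the others store the instruction in progress. The links may have slightly wrong lengths, and the rails may be slightly displaced, turned or bent, without changing which sequences of rails can be visited.

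## V. Generality of the approach

Condition (H) is not limited to $k=d-1$. Consider a four-axis arm with a vertical base joint followed by three parallel horizontal joints. Its twist space contains the base rotation and all motions of its vertical plane. Two nonparallel such planes, together with the base rotation, span $\mathfrak{se}(3)$. Under the standing assumption, Theorem 1 therefore applies with two-dimensional patches.

The theorem also limits planners that are not meant to be exact. Call $(I,\delta)$ *stably solvable* if every δ-perturbation of the instance $I$ is solvable.

**Corollary.** *Fix a robot as in Theorem 1.*

1. *No computable function of $(I,\delta)$ bounds the number of transfers needed on stably solvable inputs.*
2. *Suppose a randomized algorithm never reports success on an unsolvable instance. Then there is no computable time bound within which it succeeds with positive probability on all stably solvable inputs.*
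3. *There are a single instance and a single $\delta>0$ such that, in every δ-perturbation with rational data, solvability from a given real algebraic start configuration is undecidable.*

*Proof.* By Lemma 4, a bound as in the first statement would bound the halting time of $M$. Given a bound as in the second, one could decide halting by trying all sequences of random bits of that length.

For the third, take a machine whose halting from $(p_0,m,0)$ is undecidable as a function of $m$ [16]. In a perturbation with rational data, the poses assigned to $P_m$ are obtained by solving finitely many semi-algebraic equations with unique solutions. They are thus algebraic and computable from $m$. The proof of Theorem 1 applies unchanged with these poses as the start. ∎

The second statement answers the question of [6] on convergence rates for these arms: no computable rate exists.

We finally show that the missing joint is necessary. The argument is a discretization in the spirit of resolution completeness, which reduces the problem to the finite case of [3].

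**Theorem 2.** *If the robot satisfies the standing assumption with $k=d$, then Planning with Tolerance is decidable, for any number of objects and patches of any dimensions.*

*Proof.* Given $(I,\delta)$, choose a rational $\varepsilon>0$ so small that substituting $(1-\varepsilon)q$ for $q$ changes every link pose by at most $\delta$ in $C^1$. Let $I^+$ be the δ-perturbation that makes this substitution and replaces each body $X$ by $X^{+\delta}$. For $h$ the reciprocal of a positive integer, let $I_h$ be $I$ with grasps and placements restricted to parameters in the grid of mesh $h$.

We claim that, for a computable $h$, solvability of $I^+$ implies solvability of $I_h$. A solution of $I^+$ gives a solution of $I$ with joint vectors in $(1-\varepsilon)Q$ and clearance at least $2\delta$. Merge consecutive transfers of the same object. Round the grasp of each transfer, and the placement of each period of rest, to the grid of its patch. The start poses need no rounding, and a new final placement of $O_1$ is rounded within its goal patch.

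Whenever an object is picked up or put down, the original path has $F(q)=ag^{-1}$. Since $F$ is a local diffeomorphism, for small $h$ the rounded data satisfy $F(q')=a'g'^{-1}$ at some $q'\in Q$ with $|q'-q|\le Ch$. Insert the detour $q\to q'\to q$ and change mode at $q'$. Every body stays within $C'h$ of its position on the original path, because each rounding is made independently of the previous ones. The new path is free if $C'h<\delta$.

By compactness, $C$, $C'$ and the required bound on $h$ do not depend on the path. Their defining inequalities, like that for $\varepsilon$, are first-order statements over the reals. Suitable values can therefore be found by search with Tarski's procedure. This proves the claim.

The instance $I_h$ has finitely many transit and transfer modes, each with a semi-algebraic free set. Their connected components, and the intersections between components, can be computed [1]. So $I_h$ is decided by a finite graph search.

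Return the answer for $I_h$. If every perturbation is solvable, then so is $I^+$, and hence so is $I_h$. If none is, then $I$ is unsolvable, and hence so is $I_h$. ∎

## VI. Conclusion

We have considered arms with injective, nonsingular kinematics that move one object at a time between prescribed grasps and placements. In space, planning with tolerance is decidable with six joints and undecidable with five. In the plane it is decidable with three joints and undecidable with two, the pure translator excepted. Two objects suffice for the negative results.

The case left open in [6] is thus undecidable in general, and remains so on instances whose answer is insensitive to errors in the data. This concerns errors that are fixed once the system is built. The construction relies on exact execution and does not cover fresh noise or slip at each regrasp. We do not know whether one object is enough, or what happens for all arms with $k<d$ that fail (H).
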